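\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,cite}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ts}{\theta^{\star}}
\newcommand{\ls}{\lambda^{\star}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\env}{env}
\allowdisplaybreaks

\title{On Acceleration of Empirical Risk Minimization when the Loss is Smooth in the Data Only at the Minimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accelerated Local Polynomial Interpolation-based Gradient Descent (LPI-GD) minimizes a strongly convex empirical risk to accuracy $\varepsilon$ with $\tilde O(\sqrt\sigma M)$ gradient queries. Here $\sigma$ is the condition number and $M\propto\varepsilon^{-d/2\eta}$ is the size of a grid in the $d$-dimensional data space. The guarantee requires the gradient of the loss to be $\eta$-H\"older in the data at every parameter vector. We ask what the problem costs when this is known at one parameter vector, the unknown minimizer. Interpolated gradients can then be useless. We show that, for small $\varepsilon$, the dimension-free deterministic oracle complexity is $\Theta(\sqrt\sigma M)$ if $\eta>d$ and $\Theta(\sigma^{d/2\eta}M)$ if $\eta<d$. At $\eta=d$ our bounds match up to a squared logarithm. Thus the accelerated rate survives the weaker assumption exactly when $\eta\ge d$, and it is then optimal. The upper bound is attained by an incremental primal-dual method that queries only training points. The lower bound covers all deterministic methods, including those that query virtual data.
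\end{abstract}

\section{Introduction}\label{sec:intro}

Given training data $\mathcal D=\{x^{(i)}\in[0,1]^d:i\in[n]\}$ and a loss $f$, Empirical Risk Minimization (ERM) is the problem
\begin{equation}\label{eq:erm}
F^\star=\min_{\theta\in\R^p}\Big[F(\theta)\triangleq\frac1n\sum_{i=1}^n f(x^{(i)};\theta)\Big].
\end{equation}
We take each $f(x;\cdot)$ to be $\mu$-strongly convex and $L$-smooth, and write $\sigma=L/\mu$. The cost of a method is the number of gradients $\nabla_\theta f(x;\theta)$ that it evaluates before returning $\hat\theta$ with $F(\hat\theta)-F^\star\le\varepsilon$.

Jadbabaie, Makur and Shah~\cite{JMS} observed that this cost need not depend on $n$ if $\nabla_\theta f(\cdot;\theta)$ is $\eta$-H\"older in the data, with constant $H$ say. Their method, LPI-GD, interpolates the gradient from a grid of virtual data. The interpolation error has the tolerable order $\sqrt{\mu\varepsilon}$ once the number $m^d$ of grid points has order
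\begin{equation}\label{eq:M}
M\triangleq\big(H^2/(\mu\varepsilon)\big)^{d/2\eta}.
\end{equation}
Trimbach, Nguyen and Uribe~\cite{TNU} accelerated LPI-GD from $\tilde O(\sigma m^d)$ to $\tilde O(\sqrt\sigma m^d)$ queries. Lee, Lu and Makur~\cite{LLM} improved the dependence on $d$ by piecewise interpolation (PPI-GD). Paing and Jacot~\cite{PJ} showed that randomized multilevel estimates reduce the dependence on $\sigma$ for general hierarchies of approximate gradients.

All of these results need approximations whose accuracy is uniform in $\theta$. This is restrictive. For ridge regression with features $\phi(x)$, the gradient contains the term $\phi(x)\phi(x)^{\mathrm T}\theta$, so a H\"older bound over all of $\R^p$ forces $\phi\phi^{\mathrm T}$ to be a polynomial. A bound over a ball avoids this, but ties the grid size to the initialization. At the minimizer $\ts$, on the other hand, the gradient is the fitted residual times $\phi(x)$, plus a constant. Its regularity is a property of the fitted model alone. For stochastic, incremental and distributed methods, uniform variance bounds have likewise given way to bounds at the minimizer~\cite{BM,MKR,WPS}. We ask the corresponding question here. \textit{Can the accelerated rate $\sqrt\sigma m^d$ be attained if the loss is smooth in the data only at $\ts$?}

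\begin{table}[h]
\centering
\caption{Deterministic oracle complexity for small $\varepsilon$ and fixed $\eta\ne d$. Earlier bounds are shown with $m^d=M$, ignoring any further dependence of their grids on $\mu$ and $L$.}
\label{tab}
\begin{tabular}{lcc}
\toprule
\textbf{Method} & \textbf{Smoothness in the data at} & \textbf{Oracle complexity}\\
\midrule
LPI-GD~\cite{JMS}, PPI-GD~\cite{LLM} & every $\theta$ & $\tilde O(\sigma M)$\\
Accelerated LPI-GD~\cite{TNU} & every $\theta$ & $\tilde O(\sqrt\sigma M)$\\
Nesterov's method on a positive quadrature (Remark~\ref{rem:base}) & $\ts$ & $\tilde O(\sigma^{1/2+d/2\eta}M)$\\
Theorem~\ref{thm:upper} & $\ts$ & $O(\sigma^{\max\{1/2,\,d/2\eta\}}M)$\\
Any method (Theorem~\ref{thm:lower}) & $\ts$ & $\Omega(\sigma^{\max\{1/2,\,d/2\eta\}}M)$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} gives the answer for small $\varepsilon$. For general $\varepsilon$, put
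\begin{equation}\label{eq:Lambda}
N\triangleq\sigma^{d/2\eta}M,\qquad \Lambda\triangleq\sqrt\sigma M+N+\sqrt{\sigma N}.
\end{equation}
Our contributions are the following.
\begin{itemize}
\item We give a deterministic method that needs $O(\Lambda)$ queries, plus $\sqrt\sigma$ times a logarithm that accounts for the initialization. An extra squared logarithm appears only at $\eta=d$. For $\eta>d$ and small $\varepsilon$, this weakens the hypothesis of~\cite{TNU} and also removes the logarithmic factors from its bound.
\item We prove that each of the three terms of $\Lambda$ is necessary. To our knowledge, neither bound was previously known.
\item We show by a simple example that the interpolation-based methods can fail under the weaker assumption, however fine their grid.
\end{itemize}

Section~\ref{sec:prelim} fixes the model and gives the example. Section~\ref{sec:quad} constructs the mini-batches used by our method, which is analyzed in Section~\ref{sec:algo}. Section~\ref{sec:lower} proves the lower bounds. Sections~\ref{sec:disc} and~\ref{sec:concl} discuss the results and what remains open.

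\noindent\textbf{Notation:} $[n]=\{1,\dots,n\}$, $\|\cdot\|$ is the Euclidean norm, $\alpha=\eta/d$ and $l=\lceil\eta\rceil-1$. The constants $c,C$, and those hidden by $O,\Omega,\Theta$, depend only on $d$ and $\eta$; $\tilde O$ also hides logarithms. For a finitely supported measure $Q$ we write $Qg=\sum_xQ(x)g(x)$, and $\ip{g}{h}_Q=Q\ip{g}{h}$ with norm $\|\cdot\|_Q$. The empirical measure of $\mathcal D$ is $P$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Assumptions}
Fix $0<\mu\le L$, $H>0$, $R_0>0$ and $\theta_0\in\R^p$. We call a loss \emph{admissible} if it satisfies the following conditions.
\begin{enumerate}
\item \textbf{Smoothness and strong convexity in the parameter.} For each $x\in[0,1]^d$, the function $f(x;\cdot)$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.
\item \textbf{Smoothness in the data at the minimizer.} Let $\ts$ solve~\eqref{eq:erm}. The function $\ls(x)\triangleq\nabla_\theta f(x;\ts)$ is $l$ times differentiable, and for all multi-indices $s$ with $|s|=l$ and all $x,x'$,
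\[
\|\nabla^s\ls(x)-\nabla^s\ls(x')\|\le H\|x-x'\|_1^{\eta-l}.
\]
\item \textbf{Initialization.} $\|\theta_0-\ts\|\le R_0$.
\end{enumerate}
The condition in~\cite{JMS,TNU} is coordinatewise, with constant $L_2$, and is imposed at every $\theta$. It implies Assumption~2 with $H=\sqrt pL_2$. Note that $P\ls=\nabla F(\ts)=0$.

An algorithm knows $\mathcal D$, $\theta_0$, $\varepsilon$ and the constants above. It may query $\nabla_\theta f(x;\theta)$ at any $(x,\theta)\in[0,1]^d\times\R^p$. As in~\cite{JMS,TNU}, only these queries are counted.

\subsection{LPI-GD under the weaker assumption}
On a fixed grid $\mathcal G$, the interpolated gradient has the form $\widehat{\nabla F}(\theta)=\sum_{y\in\mathcal G}W_y\nabla_\theta f(y;\theta)$. The weights do not depend on $f$ and sum to one, but some may be negative. Let $\nu=\sum_y\max\{0,-W_y\}$.

\begin{proposition}\label{prop:fail}
If $\nu(\sigma-1)\ge1$, there is a loss satisfying Assumptions~1 and~2, for every $H>0$, such that $\widehat{\nabla F}\equiv0$.
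\end{proposition}
\begin{proof}
Choose a smooth $a:[0,1]^d\to[\mu,L]$ with $a(y)=\mu$ if $W_y\ge0$ and $a(y)=\mu(1+1/\nu)$ if $W_y<0$. Let $f(x;\theta)=a(x)\|\theta\|^2/2$. Then $\ts=0$ and $\ls\equiv0$, while $\sum_yW_ya(y)=\mu(1+\nu)-\nu\mu(1+1/\nu)=0$.
\end{proof}

On this loss and grid, LPI-GD and both accelerated variants of~\cite{TNU} stay at their initial point. For instance, take $d=1$, $l=2$, a constant kernel covering five grid points, and data located at an interior grid point. The weights are the Savitzky--Golay coefficients $(-3,12,17,12,-3)/35$ at every grid spacing, and the proposition applies whenever $\sigma\ge7$.

\section{Ordered Positive Quadratures}\label{sec:quad}

We replace the grid by a sequence of mini-batches with nonnegative weights. Longer runs of consecutive batches will form more accurate quadratures.

Bisecting the coordinates of $[0,1]^d$ in cyclic order gives nested partitions into $2^k$ boxes, $k\ge0$, of $\ell_1$-diameter at most $2d\,2^{-k/d}$. Let $\mathcal V_k$ be the space of $\R^p$-valued functions that are polynomials of degree at most $l$ on each box of the $k$th partition. Let $\mathcal W_k$ be the corresponding space of scalar functions of degree at most $2l$. Then $\dim\mathcal W_k=d_02^k$, where $d_0=\binom{2l+d}{d}$. If $v\in\mathcal V_k$, then $\|v\|^2$ and the coordinates of $v$ lie in $\mathcal W_k$. Taylor's theorem on each box gives $\pi_k\in\mathcal V_k$ with
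\begin{equation}\label{eq:taylor}
\sup_x\|\ls(x)-\pi_k(x)\|\le\omega_k\triangleq(2d)^\eta H2^{-\alpha k}.
\end{equation}

A \emph{$k$-block} is a set of integers $\{a2^k+1,\dots,(a+1)2^k\}$ with $a\ge0$ an integer. The next lemma combines Carath\'eodory--Tchakaloff reduction~\cite{BT} with the linear-algebraic halving used in discrepancy theory~\cite{BF}. Measure reduction and balanced orderings have been applied to gradient methods in~\cite{COA} and~\cite{GraB}, respectively.

\begin{lemma}\label{lem:quad}
Let $B=2^J$, and let $0\le r_0\le\dots\le r_J=J$ be integers. There are probability measures $Q_1,\dots,Q_B$ on $\mathcal D$ with the following properties. For every $0\le k\le J$ and every $k$-block $I\subseteq[B]$, the measure $2^{-k}\sum_{j\in I}Q_j$ agrees with $P$ on $\mathcal W_{r_k}$. Moreover,
\[
\sum_{j=1}^B|\supp Q_j|\le d_0B\sum_{k=0}^J2^{r_k-k}.
\]
\end{lemma}
\begin{proof}
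The nonnegative measures on $\mathcal D$ that agree with $P$ on $\mathcal W_J$ form a nonempty polytope. A vertex has at most $d_0B$ atoms. Assign it to the block $[B]$.

Suppose a $(k+1)$-block has been assigned a measure $Q'$ that agrees with $P$ on $\mathcal W_{r_{k+1}}\supseteq\mathcal W_{r_k}$. The measures $Q''$ that satisfy $0\le Q''\le2Q'$ and agree with $P$ on $\mathcal W_{r_k}$ form a polytope containing $Q'$. At a vertex $Q''$, at most $d_02^{r_k}$ points satisfy $0<Q''(x)<2Q'(x)$. Assign $Q''$ and $2Q'-Q''$ to the two halves of the block. Both agree with $P$ on $\mathcal W_{r_k}$, their mean is $Q'$, and their support sizes sum to at most $|\supp Q'|+d_02^{r_k}$.

There are $B2^{-k-1}$ splits that produce $k$-blocks, which gives the count. Every measure constructed has mass one, since $1\in\mathcal W_0$.
\end{proof}

Write $Q=\frac1B\sum_jQ_j$. Since $P\ls=0$ and $Q\pi_J=P\pi_J$, the vector $b\triangleq Q\ls$ satisfies
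\begin{equation}\label{eq:bias}
\|b\|=\|(Q-P)(\ls-\pi_J)\|\le2\omega_J.
\end{equation}

\begin{remark}\label{rem:base}
By~\eqref{eq:bias}, the minimizer of $\theta\mapsto Qf(\cdot;\theta)$ lies within $2\omega_J/\mu$ of $\ts$. It therefore has error at most $\varepsilon/4$ for some $B=O(1+N)$. When $N\ge1$, Nesterov's method on this surrogate solves~\eqref{eq:erm} with $\tilde O(\sqrt\sigma N)$ queries. Deterministic methods for general sums of $N$ functions cannot improve this product~\cite{WS}. We will improve it by using the smoothness of $\ls$ at all coarser scales as well.
\end{remark}

\section{Multiscale Acceleration}\label{sec:algo}

The method runs in stages, each of which halves a bound $R$ on the distance to $\ts$. Within a stage, every batch has its own accelerated sequence $y_j$, and all batches share one auxiliary sequence $u_t$. Dual variables estimate $\ls$ scale by scale, with the coarse scales updated more often. The averaging steps are those of Nesterov's method~\cite{Nes}. Their coupling with multipliers follows the idea of accelerated linearized ADMM~\cite{OCLP}, and updating terms at different frequencies is the idea behind gradient sliding~\cite{Lan}.

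\subsection{Parameters of a stage}
Given $R$, let $J\ge1$ be the least integer with $\omega_J\le\mu R/32$, and let $B=2^J$. Put $\gamma=|1-1/\alpha|/2$. Put $k_0=J$ if $\alpha\le1$, and $k_0=J-(\log_2\sigma)/(2\alpha)$ if $\alpha>1$. Define
\begin{equation}\label{eq:rk}
r_k=\max\big\{0,\lfloor k-\gamma|k-k_0|\rfloor\big\}\quad(0\le k<J),\qquad r_J=J.
\end{equation}
This sequence is nondecreasing, because $\gamma<1$ whenever $k_0<J$. Take $Q_1,\dots,Q_B$ from Lemma~\ref{lem:quad}, let $Q$ be their mean, and set $F_j(\theta)=Q_jf(\cdot;\theta)$.

Let $\mathcal X_J$ be the space of all functions $\supp Q\to\R^p$, with inner product $\ip{\cdot}{\cdot}_Q$. For $k<J$, let $\mathcal X_k$ consist of the restrictions of functions in $\mathcal V_{r_k}$. For $k\in[J]$, let $\mathcal U_k$ be the orthogonal complement of $\mathcal X_{k-1}$ in $\mathcal X_k$, and let $\Pi_k$ be the orthogonal projection onto $\mathcal U_k$. For $v\in\mathcal U_k$ and any $k$-block $I\subseteq[B]$,
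\begin{equation}\label{eq:block}
\sum_{j\in I}Q_jv=2^kQv=0,\qquad \sum_{j\in I}\|Q_jv\|^2\le\sum_{j\in I}Q_j\|v\|^2=2^k\|v\|_Q^2.
\end{equation}
Here we used Lemma~\ref{lem:quad} for $k<J$, the definition of $Q$ for $k=J$, and the orthogonality of $v$ to constants. Each $Q_j$ agrees with $Q$ on $\mathcal X_0$, which contains $\ls-\sum_k\Pi_k\ls$. Therefore
\begin{equation}\label{eq:decomp}
Q_j\ls=b+\sum_{k=1}^JQ_j\Pi_k\ls.
\end{equation}
Finally, set $c_0=2L$ and, for $k\in[J]$,
\begin{gather*}
e_k=\min\{\omega_{r_{k-1}},\sqrt{L\mu}\,R\},\qquad E=\sum_{k=1}^J2^ke_k,\\
T=\Big\lceil23\sqrt{\sigma/B}+\frac{256E}{\mu RB}\Big\rceil,\qquad c_k=\frac{Te_k}{R},\qquad\tau_k=\frac{e_k}{2^kTR}.
\end{gather*}
Algorithm~\ref{alg} makes $T$ passes over the batches. Step $t$ belongs to pass $i=i(t)$ and batch $j=j(t)\in[B]$, where $t=(i-1)B+j$. A $k$-block of steps lies within one pass, and its batches form a $k$-block of $[B]$.

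\begin{algorithm}[h]
\caption{One stage of the Multiscale Incremental Gradient method}\label{alg}
\begin{algorithmic}
\Require radius $R$; estimate $z$ of $\ts$; estimate $\tilde\lambda$ of $\ls$.
\State Set $u_0$, $y_1,\dots,y_B$ and $z_0,\dots,z_J$ equal to $z$.
\State For $k\in[J]$, set $v_k=\Pi_k\tilde\lambda$ if $\sqrt{L\mu}\,R<\omega_{r_{k-1}}$, and $v_k=0$ otherwise.
\For{$t=1,\dots,TB$}
\State \textbf{1.} $g_t=\nabla F_j\big(\frac{i-1}{i+1}y_j+\frac2{i+1}u_{t-1}\big)$ and $G_t=g_t-\sum_{k=1}^JQ_jv_k$.
\State \textbf{2.} $u_t=\big(\sum_{k=0}^Jc_kz_k-iG_t\big)\big/\sum_{k=0}^Jc_k$.
\State \textbf{3.} $y_j\leftarrow\frac{i-1}{i+1}y_j+\frac2{i+1}u_t$.
\For{each $k\in\{0,\dots,J\}$ such that $t$ ends a $k$-block $I$}
\State \textbf{4.} If $k\ge1$, set $v_k\leftarrow v_k-\tau_k\xi_I$, where $\xi_I\in\mathcal U_k$ is defined by
\State \qquad $\ip{v}{\xi_I}_Q=i\sum_{t'\in I}\ip{Q_{j(t')}v}{u_{t'}-z_k}$ for all $v\in\mathcal U_k$.
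\State \textbf{5.} $z_k\leftarrow2^{-k}\sum_{t'\in I}u_{t'}$.
\EndFor
\EndFor
\State For $x\in\supp Q$, compute $\hat\lambda(x)=\sum_j\frac{Q_j(x)}{BQ(x)}\nabla_\theta f(x;y_j)$.
\State \Return $z^+=\frac1B\sum_jy_j$ and a minimizer $\tilde\lambda^+$ of $\|v-\hat\lambda\|_Q$ over $v\in\mathcal V_J$.
\end{algorithmic}
\end{algorithm}

The last line is a local polynomial regression. It estimates $\ls$, the only function of the data that is known to be smooth.

\subsection{Convergence}

\begin{lemma}\label{lem:stage}
Suppose $\|z-\ts\|\le R$ and $\|\tilde\lambda-\ls\|_Q\le\sqrt{L\mu}\,R$. Let $Q^+$ be the measure $Q$ of the stage with radius $R/2$. Then
\[
\|z^+-\ts\|\le R/2,\qquad\|\tilde\lambda^+-\ls\|_{Q^+}\le\sqrt{L\mu}\,R/2.
\]
\end{lemma}
\begin{proof}
Let $D_j(\theta)=F_j(\theta)-F_j(\ts)-\ip{Q_j\ls}{\theta-\ts}$. This function is convex and $L$-smooth, vanishes at $\ts$, and is at least $\frac\mu2\|\theta-\ts\|^2$. We will bound $\bar D=\frac1B\sum_jD_j(y_j)$ at the end of the stage. In sums over $t$, the symbols $z_k$ and $v_k$ denote the values used in Steps~1 and~2 at time $t$. In particular, $z_0=u_{t-1}$. Put $A_i=i(i+1)/2$ and $S_k=\sum_t\|u_t-z_k\|^2$.

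\emph{Averaging.} Let $y$ be the point queried in Step~1, let $\beta=2/(i+1)$, and let $y_j^+$ be the result of Step~3. Then $y_j^+-y=\beta(u_t-u_{t-1})$. Smoothness, followed by convexity applied at $y_j$ and at $\ts$, gives
\begin{align*}
D_j(y_j^+)&\le D_j(y)+\ip{\nabla D_j(y)}{y_j^+-y}+\tfrac{L\beta^2}2\|u_t-u_{t-1}\|^2\\
&\le(1-\beta)D_j(y_j)+\beta\ip{g_t-Q_j\ls}{u_t-\ts}+\tfrac{L\beta^2}2\|u_t-u_{t-1}\|^2.
\end{align*}
Multiply by $A_i$, and note that $A_i(1-\beta)=A_{i-1}$, $A_i\beta=i$ and $A_i\beta^2\le2$. Summing over $t$ yields
\begin{equation}\label{eq:avg}
A_TB\bar D\le\sum_ti\ip{g_t-Q_j\ls}{u_t-\ts}+LS_0.
\end{equation}
By~\eqref{eq:decomp}, $g_t-Q_j\ls=G_t+\sum_{k=1}^JQ_j(v_k-\Pi_k\ls)-b$. We treat these three parts in turn.

\emph{Primal part.} Step~2 states that $iG_t=\sum_kc_k(z_k-u_t)$. Hence
\[
i\ip{G_t}{u_t-\ts}=\sum_{k=0}^J\frac{c_k}2\big(\|z_k-\ts\|^2-\|u_t-\ts\|^2-\|u_t-z_k\|^2\big).
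\]
On a $k$-block $I$, the point $z_k$ is constant. By Jensen's inequality, its next value $z_k^+$ satisfies $2^k\|z_k^+-\ts\|^2\le\sum_{t\in I}\|u_t-\ts\|^2$. The first two terms therefore telescope over the $k$-blocks, and
\begin{equation}\label{eq:primal}
\sum_ti\ip{G_t}{u_t-\ts}\le\sum_{k=0}^J\frac{c_k}2(2^kR^2-S_k)=LR^2+\frac{TRE}2-LS_0-\sum_{k=1}^J\frac{c_k}2S_k.
\end{equation}

\emph{Dual part.} Fix $k\in[J]$. Initially $\|v_k-\Pi_k\ls\|_Q\le e_k$. If $v_k=\Pi_k\tilde\lambda$, this follows from the hypothesis. Otherwise it follows from $\Pi_k\ls=\Pi_k(\ls-\pi_{r_{k-1}})$ and~\eqref{eq:taylor}.

On a $k$-block $I$, the quantities $i$, $v_k$ and $z_k$ are constant. The first part of~\eqref{eq:block} thus lets us replace the unknown $\ts$ by $z_k$:
\[
\sum_{t\in I}i\ip{Q_j(v_k-\Pi_k\ls)}{u_t-\ts}=\ip{v_k-\Pi_k\ls}{\xi_I}_Q.
\]
With $v_k^+=v_k-\tau_k\xi_I$, the right side equals
\[
\frac{\|v_k-\Pi_k\ls\|_Q^2-\|v_k^+-\Pi_k\ls\|_Q^2}{2\tau_k}+\frac{\tau_k}2\|\xi_I\|_Q^2.
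\]
The second part of~\eqref{eq:block} and the Cauchy--Schwarz inequality give $\|\xi_I\|_Q^2\le T^22^k\sum_{t\in I}\|u_t-z_k\|^2$. Summing over the $k$-blocks,
\begin{equation}\label{eq:dual}
\sum_ti\ip{Q_j(v_k-\Pi_k\ls)}{u_t-\ts}\le\frac{e_k^2}{2\tau_k}+\frac{\tau_kT^22^k}2S_k=\frac{TR\,2^ke_k}2+\frac{c_k}2S_k.
\end{equation}

\emph{Bias.} Step~3 implies $\sum_tiu_t=A_TBz^+$, so the part involving $b$ equals $-A_TB\ip{b}{z^+-\ts}$. Since $\bar D\ge\frac\mu2\|z^+-\ts\|^2$, we have $|\ip{b}{z^+-\ts}|\le\bar D/2+\|b\|^2/\mu$.

Insert this bound,~\eqref{eq:primal} and~\eqref{eq:dual} into~\eqref{eq:avg}. All the $S_k$ cancel. Using $A_T\ge T^2/2$,~\eqref{eq:bias}, and the choices of $T$ and $J$, we obtain
\[
\bar D\le\frac{4LR^2}{BT^2}+\frac{4RE}{BT}+\frac{2\|b\|^2}\mu\le\mu R^2\Big(\frac1{128}+\frac1{64}+\frac1{128}\Big)=\frac{\mu R^2}{32}.
\]
In particular, $\|z^+-\ts\|\le R/4$.

\emph{Regression.} A convex $L$-smooth function $h$ satisfies~\cite[Theorem~2.1.5]{Nes}
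\[
\|\nabla h(y)-\nabla h(\ts)\|^2\le2L\big(h(y)-h(\ts)-\ip{\nabla h(\ts)}{y-\ts}\big).
\]
Applying this to each $f(x;\cdot)$, after Jensen's inequality, gives
\[
\|\hat\lambda-\ls\|_Q^2\le\frac1B\sum_jQ_j\|\nabla_\theta f(\cdot;y_j)-\ls\|^2\le2L\bar D\le\frac{L\mu R^2}{16}.
\]
Orthogonal projection is nonexpansive and $\pi_J\in\mathcal V_J$, so $\|\tilde\lambda^+-\pi_J\|_Q\le\|\hat\lambda-\pi_J\|_Q\le\sqrt{L\mu}\,R/4+\omega_J$. The function $\|\tilde\lambda^+-\pi_J\|^2$ lies in $\mathcal W_J$. Both $Q$ and $Q^+$ agree with $P$ on this space, because $J$ does not decrease when $R$ is halved. Hence
\[
\|\tilde\lambda^+-\ls\|_{Q^+}\le\sqrt{L\mu}\,R/4+2\omega_J\le\sqrt{L\mu}\,R/2.\qedhere
\]
\end{proof}

The full method is as follows. Let $R_\varepsilon=\sqrt{2\varepsilon/L}$, and let $s_0\ge1$ be the least integer with $2^{s_0}R_\varepsilon\ge\sqrt\sigma R_0$. Start from $z=\theta_0$ and $\tilde\lambda=\nabla_\theta f(\cdot;\theta_0)$, evaluated on the support of the first measure $Q$. Run Algorithm~\ref{alg} with $R=2^sR_\varepsilon$ for $s=s_0,\dots,1$, passing each output to the next stage. Return the last $z^+$ as $\hat\theta$.

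\begin{theorem}\label{thm:upper}
For every data set, admissible loss and $\varepsilon>0$, the method returns $\hat\theta$ with $\|\hat\theta-\ts\|\le R_\varepsilon$, and hence $F(\hat\theta)-F^\star\le\varepsilon$. If $\eta\ne d$, its number of queries is
\[
O\Big(\Lambda+\sqrt\sigma\log\big(2+\sigma LR_0^2/\varepsilon\big)\Big).
\]
If $\eta=d$, the same bound holds with an additional factor $\log^2(2+N)$.
\end{theorem}
\begin{proof}
In the first stage, $R_0\le R$ and $\|\tilde\lambda-\ls\|_Q\le LR_0\le\sqrt{L\mu}\,R$. The accuracy claim follows from Lemma~\ref{lem:stage} by induction.

A stage makes at most $(T+2)\sum_j|\supp Q_j|$ queries, including the initial evaluation of $\tilde\lambda$. Suppose first that $\alpha\ne1$, so that $\gamma>0$. For $k<J$,~\eqref{eq:rk} gives $2^{r_k-k}\le2^{-k}+2^{-\gamma|k-k_0|}$. By Lemma~\ref{lem:quad}, $\sum_j|\supp Q_j|=O(B)$.

To bound $T$, note that $r_{k-1}\ge k-\gamma|k-k_0|-2-\gamma$ and $\omega_r\le\mu R\,2^{\alpha(J-r)}$. Thus
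\[
\frac{2^ke_k}{\mu R}\le C2^k\min\big\{\sqrt\sigma,\;2^{\alpha(J-k)+|\alpha-1||k-k_0|/2}\big\}.
\]
When $\alpha>1$ we have $2^{\alpha(J-k_0)}=\sqrt\sigma$. The right side is therefore at most
\[
\begin{cases}
CB\,2^{-(1-\alpha)(J-k)/2}&\text{if }\alpha\le1,\\
C\sqrt\sigma\,2^{k_0}\,2^{-(k_0-k)}&\text{if }\alpha>1,\ k\le k_0,\\
C\sqrt\sigma\,2^{k_0}\,2^{-(\alpha-1)(k-k_0)/2}&\text{if }\alpha>1,\ k>k_0.
\end{cases}
\]
Let $\Gamma=\sigma^{\max\{0,\,1-1/\alpha\}/2}\in[1,\sqrt\sigma]$. For $\alpha>1$, $\sqrt\sigma\,2^{k_0}=B\Gamma$. Summing the geometric series gives $E=O(\mu RB\Gamma)$, so the stage costs $O(\sqrt{\sigma B}+B\Gamma)$.

Since $H/(\mu R_\varepsilon)=N^\alpha/\sqrt2$, minimality of $J$ gives $B=O(1+2^{-s/\alpha}N)$ in stage $s$. The total cost is therefore $O(s_0\sqrt\sigma+\sqrt{\sigma N}+N\Gamma)$, and $N\Gamma=\max\{N,\sqrt\sigma M\}$.

If $\alpha=1$, each of the two sums over $k$ loses a factor $O(J)=O(\log(2+N))$.
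\end{proof}

\section{Lower Bounds}\label{sec:lower}

We first reduce the lower bound to the problem of locating the minimizer of a finite sum. Take $\theta_0=0$ without loss of generality, and put $\rho=2\sqrt{\varepsilon/L}$. Then
\begin{equation}\label{eq:H}
H=\tfrac12\mu\rho N^\alpha=\tfrac12\mu\rho\sqrt\sigma M^\alpha.
\end{equation}
Consider sums
\[
\Phi(\theta)=\frac\mu2\|\theta\|^2+\frac1K\sum_{k=1}^K\varphi_k(\theta)
\]
with convex, $(L-\mu)$-smooth components, where a query returns one gradient $\nabla\varphi_k(\theta)$. Call $(K,\zeta,q)$ \emph{hard} if, for every deterministic algorithm making $q$ queries, there is such a sum whose minimizer $\ts$ satisfies
\[
\|\ts\|\le7\rho,\qquad\max_k\|\nabla\varphi_k(\ts)\|\le\zeta,\qquad\|\hat\theta-\ts\|>\rho,
\]
where $\hat\theta$ is the output of the algorithm. The embedding below starts from the bump functions used for lower bounds in numerical integration~\cite{Bak}.

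\begin{lemma}\label{lem:embed}
There is $C_1\ge1$, depending only on $d$ and $\eta$, with the following property. Suppose $(K,\zeta,q)$ is hard, $C_1\zeta K^\alpha\le H$ and $R_0\ge7\rho$. Then there is a data set on which every deterministic algorithm making at most $q$ queries has $F(\hat\theta)-F^\star>\varepsilon$ for some admissible loss.
\end{lemma}
\begin{proof}
Let $m=\lceil K^{1/d}\rceil$, and choose $K$ disjoint open cubes of side $1/m$ in $[0,1]^d$. Let $\psi_k$ be a rescaled copy of a fixed $C^\infty$ bump with values in $[0,1]$, supported inside cube $k$ and equal to one near its center. Place equally many distinct data points in each set $\{\psi_k=1\}$, with $n\ge2q$ in total. The loss
\[
f_0(x;\theta)=\frac\mu2\|\theta\|^2+\sum_k\psi_k(x)\varphi_k(\theta)
\]
satisfies Assumption~1 and has empirical risk $\Phi$. One query to $f_0$ can be simulated by one component query. Choose the $\varphi_k$ that defeat the resulting finite-sum algorithm.

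The derivatives of $\ls=\mu\ts+\sum_k\psi_k\nabla\varphi_k(\ts)$ of order $l$ vary between $x$ and $x'$ by at most
\[
C\zeta m^l\min\{1,m\|x-x'\|_1\}\le C\zeta m^\eta\|x-x'\|_1^{\eta-l}.
\]
As $m\le2K^{1/d}$, the loss $f_0$ is admissible for a suitable $C_1$.

It remains to turn distance into excess risk. Choose a smooth $\chi:[0,1]^d\to[0,1]$ that vanishes at every $x$ queried in the run on $f_0$ and equals one at all other data points. Set
\[
f(x;\theta)=(1-\chi(x))f_0(x;\theta)+\chi(x)\Big(\ip{\ls(x)}{\theta}+\frac L2\|\theta-\ts\|^2\Big).
\]
Then $f$ satisfies Assumption~1, and $\nabla_\theta f(\cdot;\ts)=\ls$. So $f$ has the same minimizer and is admissible. The algorithm receives the same answers on $f$ and returns the same $\hat\theta$. At least half of the data have $\chi=1$, so $F$ is $L/2$-strongly convex. Hence $F(\hat\theta)-F^\star>L\rho^2/4=\varepsilon$.
\end{proof}

We now give three hard families. Part~(b) adapts the resisting oracle of Woodworth and Srebro~\cite{WS}, with control of the gradients at the minimizer. Part~(c) uses smoothed maxima of affine functions in the style of~\cite{NY,GN}. Here their role is to conceal a small linear term, and they are inactive at the minimizer. The auxiliary symbols in the proof are unrelated to those of Section~\ref{sec:algo}.

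\begin{lemma}\label{lem:hard}
Let $K\ge2$ be even. In each of the following cases, $(K,\zeta,q)$ with $q=KT/2$ is hard, provided that $T\ge1$ and $p\ge3q+2$.
\begin{enumerate}
\item[(a)] $\zeta=4\mu\rho$ and $T=1$.
\item[(b)] $\zeta=4\mu\rho\sqrt\sigma$ and $T=\lfloor\sqrt\sigma/12\rfloor$.
\item[(c)] $\zeta=4\mu\rho$ and $T=\lfloor\sqrt{\sigma/K}/24\rfloor$.
\end{enumerate}
\end{lemma}
\begin{proof}
The condition on $p$ permits all the orthogonal choices below. In (b) and (c) we have $\sigma\ge2$, so $L/2$-smooth components are allowed.

\emph{(a)} Answer every query with zero. Then choose $\theta^\circ\perp\hat\theta$ of norm $2\rho$. Set $\varphi_k(\theta)=-2\mu\ip{\theta^\circ}{\theta}$ for exactly $K/2$ unqueried components, and $\varphi_k=0$ for the rest. The minimizer is $\theta^\circ$, and all three conditions hold.

\emph{(b)} Let $\kappa=6\mu\rho\sqrt T$. We construct orthonormal vectors $v_0,\dots,v_{2T-1}$ and sets $\mathcal S_t\subset[K]$ of size $K/2$, and use the $L/2$-smooth convex components
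\[
\varphi_k(\theta)=-\kappa\ip{v_0}{\theta}+\frac L{16}\sum_{t\in[2T-1]:\,k\in\mathcal S_t}\ip{v_{t-1}-v_t}{\theta}^2.
\]
Fix $v_0$, and divide the queries into $T$ rounds of $K/2$. After round $t$, let $\mathcal S_t$ consist of components not queried in that round, and choose $v_t$ orthogonal to all query points so far. For $t\ge T$, choose $v_t$ orthogonal to all query points and to $\hat\theta$. For $t>T$, choose $\mathcal S_t$ arbitrarily.

For a query in round $t$, the term with index $t$ is absent, and the later terms have zero gradient. The answer thus depends only on choices already made.

The minimizer is $\ts=\sum_ta_tv_t$, where $(\mu\,\mathrm{Id}+\frac L{16}\Delta)a=(\kappa,0,\dots,0)^{\mathrm T}$ and $\Delta$ is the Laplacian of the path on $2T$ vertices. At a smallest coordinate of $a$ we have $(\Delta a)_t\le0$, so $a\ge0$. Summing all the equations, and then only those with index at least $t$, gives
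\[
\mu\sum_ta_t=\kappa,\qquad0\le a_{t-1}-a_t=\frac{16\mu}L\sum_{t'\ge t}a_{t'}\le\frac{16\kappa}L.
\]
The mean of the $a_t$ is $\bar a=\kappa/(2\mu T)=3\rho/\sqrt T$. Their range is at most $32T\kappa/L\le\bar a/2$, since $128T^2\le\sigma$. Hence $\bar a/2\le a_t\le3\bar a/2$ for all $t$.

It follows that $\|\ts\|\le\frac32\bar a\sqrt{2T}\le7\rho$. The last $T$ coordinates give $\|\hat\theta-\ts\|\ge\sqrt T\bar a/2>\rho$. Finally,
\[
\|\nabla\varphi_k(\ts)\|\le\kappa+\frac L8\cdot2\sqrt{2T}\cdot\frac{16\kappa}L\le7\kappa\sqrt T=42\mu\rho T\le\zeta.
\]

\emph{(c)} Put $R=2\rho$, $\delta=4R/\sqrt{\sigma T}$ and $G=L\delta/2$. Since $\zeta=2\mu R$ and $576KT^2\le\sigma$,
\begin{equation}\label{eq:consts}
G\delta T=4\zeta R,\qquad G\ge2\zeta,\qquad\delta\le R/3,\qquad(6\delta T)^2q\le R^2/2.
\end{equation}
For a convex $G$-Lipschitz function $h$, let $\env h(\theta)=\min_y\{h(y)+\frac L4\|y-\theta\|^2\}$. This Moreau envelope is convex and $L/2$-smooth. Its gradient is $\frac L2(\theta-y)$, where the minimizing $y$ lies within $2G/L=\delta$ of $\theta$. So $\nabla\env h(\theta)$ depends only on the values of $h$ on the closed $\delta$-ball around $\theta$.

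For $\|s\|\le\zeta$, $0\le j\le T$ and unit vectors $v_{k,i}$, define the convex $G$-Lipschitz function
\[
h_{k,j,s}(\theta)=\max\Big\{\ip{s}{\theta},\ \ 2\zeta\|\theta\|-4\zeta R,\ \ \max_{1\le i\le j}G\big(\ip{v_{k,i}}{\theta}+2\delta(2T-i)\big)\Big\}.
\]
We call the terms of the inner maximum \emph{pieces}.

Consider the $j$th query to component $k$. If $j\le T$, create $v_{k,j}$ orthogonal to all vectors created earlier and to all query points so far, including the current one. For every $j$, answer with the gradient of $\env h_{k,\min\{j,T\},0}$.

At the end, let $j_k$ be the number of vectors created for component $k$. Choose a unit vector $w$ orthogonal to $\hat\theta$ and to all the $v_{k,i}$. At most $q$ vectors were created, so by~\eqref{eq:consts} there is $\kappa\ge R/\sqrt2$ such that
\[
\theta^\circ=\kappa w-6\delta T\sum_k\sum_{i\le j_k}v_{k,i}
\]
has norm $R$. At least $K/2$ components received at most $T$ queries. Put $s_k=-2\mu\theta^\circ$ for exactly $K/2$ of them, and $s_k=0$ for all other components. Define $\varphi_k=\env h_{k,j_k,s_k}$.

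We check that the answers agree with these components. Suppose the $j$th query to component $k$ was made at $\theta$. If $j>T$, then $j_k=T$ and $s_k=0$, as required. Let $j\le T$. On the $\delta$-ball around $\theta$, piece $j$ is at least $G\delta(4T-2j-1)\ge4\zeta R$, and every later piece is at most $G\delta(4T-2j-1)$. Also, for all $y$ and all $\|s\|\le\zeta$,
\[
\ip{s}{y}\le\zeta\|y\|\le\max\{4\zeta R,\ 2\zeta\|y\|-4\zeta R\}.
\]
Neither the later pieces nor the linear term affect the maximum on this ball. Thus $h_{k,j_k,s_k}=h_{k,j,0}$ there, and the answer was correct.

On the $\delta$-ball around $\theta^\circ$, we have $\|y\|\le4R/3$. So $\ip{s_k}{y}\ge-4\zeta R/3\ge2\zeta\|y\|-4\zeta R$. On the same ball, every piece is at most $G\delta(-6T+1+4T)\le-4\zeta R$. Hence $h_{k,j_k,s_k}$ equals its linear term there, and $\nabla\varphi_k(\theta^\circ)=s_k$.

Consequently $\nabla\Phi(\theta^\circ)=\mu\theta^\circ-\mu\theta^\circ=0$, so $\ts=\theta^\circ$. We have $\|\ts\|=2\rho$, $\|s_k\|\le\zeta$ and $\|\hat\theta-\ts\|\ge\kappa>\rho$.
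\end{proof}

\begin{theorem}\label{thm:lower}
There are $c,C>0$, depending only on $d$ and $\eta$, such that the following holds. Suppose $N\ge C$, $p\ge C\Lambda$ and $R_0\ge14\sqrt{\varepsilon/L}$. Then there is a data set on which every deterministic algorithm making at most $c\Lambda$ queries has $F(\hat\theta)-F^\star>\varepsilon$ for some admissible loss.
\end{theorem}
\begin{proof}
Let $c'=(8C_1)^{-1/\alpha}\le1$. Let $K_1$ and $K_2$ be the largest even integers not exceeding $c'N$ and $c'M$, respectively. For large $C$ we have $K_1\ge2$, and so $K_1\ge c'N/2$.

Use $K=K_1$ in cases (a) and (c) of Lemma~\ref{lem:hard}, and $K=K_2$ in case (b). By~\eqref{eq:H}, $C_1\zeta K^\alpha\le H$ in each case. Also $q\le\Lambda$, so $p$ is large enough. Lemma~\ref{lem:embed} now gives the following lower bounds.
\begin{itemize}
\item Case (a) gives $\Omega(N)$.
\item Case (c) gives $\Omega(\sqrt{\sigma N})$ if $\sigma\ge576K_1$. Otherwise $\sqrt{\sigma N}=O(N)$.
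\item Case (b) gives $\Omega(\sqrt\sigma M)$ if $\sigma\ge144$ and $K_2\ge2$. Otherwise $\sigma=O(1)$ or $M=O(1)$, and $\sqrt\sigma M=O(N+\sqrt{\sigma N})$.
\end{itemize}
The largest applicable bound is therefore $\Omega(\Lambda)$.
\end{proof}

\section{Discussion}\label{sec:disc}

\begin{corollary}\label{cor}
Fix $\eta\ne d$ and the constants $\mu,L,H,R_0$. For all sufficiently small $\varepsilon$, the deterministic oracle complexity of~\eqref{eq:erm}, in the worst case over $n$, $p$, data sets and admissible losses, is
\[
\Theta\Big(\sigma^{\max\{1/2,\,d/2\eta\}}\big(H^2/(\mu\varepsilon)\big)^{d/2\eta}\Big).
\]
For $\eta=d$, the same holds up to a factor $\log^2(2+N)$ in the upper bound.
\end{corollary}
\begin{proof}
If $\varepsilon\le H^2/L$, then $N\le M^2$, and so $\sqrt{\sigma N}\le\sqrt\sigma M$. For small $\varepsilon$, the logarithm $\log(2+\sigma LR_0^2/\varepsilon)$ is at most $M$, and the conditions on $N$ and $R_0$ in Theorem~\ref{thm:lower} hold. Now apply Theorems~\ref{thm:upper} and~\ref{thm:lower}.
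\end{proof}

The three terms of $\Lambda$ have different causes. The term $N$ counts the data points that must be inspected. It exceeds the grid size $M$ because uninspected points may have curvature $L$, so $\ts$ must be located to within $O(\sqrt{\varepsilon/L})$.

The term $\sqrt\sigma M$ arises at the scale of the LPI grid. At that scale, Assumption~2 still allows gradients at the minimizer as large as those of a worst-case finite sum.

The term $\sqrt{\sigma N}$ is the cost of finding parameter vectors at which the gradients reveal $\ls$. It can dominate only when $\varepsilon>H^2/L$.

The lower bound uses losses whose gradients vary rapidly in $x$ away from $\ts$. It therefore does not show that $\sqrt\sigma M$ is optimal under the uniform assumption of~\cite{JMS,TNU}. It also concerns deterministic methods and large $n$ and $p$. The upper bound holds for every $n$ and $p$. Its constants are not optimized and grow quickly with $d$ and $\eta$. Constructing the batches requires linear programming on the data, but no oracle calls. We have not tested the method numerically.

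\section{Conclusions and Future Work}\label{sec:concl}

We determined the deterministic oracle complexity of strongly convex ERM when the gradient is H\"older in the data only at the minimizer. For $\eta>d$ and small $\varepsilon$, this single condition gives the accelerated rate $\sqrt\sigma m^d$ with no logarithmic factor, and the rate is optimal. For $\eta<d$, the factor $\sqrt\sigma$ must be replaced by $\sigma^{d/2\eta}$.

It remains open whether a logarithmic factor is needed at $\eta=d$, and how the complexity changes when $p$ is small. Randomized methods are also open. They may be faster, since our hard losses are built from the queries of a fixed algorithm.

\begin{thebibliography}{99}
\bibitem{JMS} A.~Jadbabaie, A.~Makur, and D.~Shah, ``Gradient-based empirical risk minimization using local polynomial regression,'' arXiv:2011.02522, 2020.
\bibitem{TNU} E.~Trimbach, E.~D.~H. Nguyen, and C.~A. Uribe, ``On acceleration of gradient-based empirical risk minimization using local polynomial regression,'' arXiv:2204.07702, 2022.
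\bibitem{LLM} D.~Lee, W.~Lu, and A.~Makur, ``On the oracle complexity of interpolation-based gradient descent,'' arXiv:2606.19878, 2026.
\bibitem{PJ} A.~Paing and A.~Jacot, ``Convex optimization is free when accuracy is expensive,'' arXiv:2609.35418, 2026.
\bibitem{BM} F.~Bach and E.~Moulines, ``Non-asymptotic analysis of stochastic approximation algorithms for machine learning,'' in \emph{NeurIPS}, 2011.
\bibitem{MKR} K.~Mishchenko, A.~Khaled, and P.~Richt\'arik, ``Random reshuffling: Simple analysis with vast improvements,'' in \emph{NeurIPS}, 2020.
\bibitem{WPS} B.~Woodworth, K.~K. Patel, and N.~Srebro, ``Minibatch vs local SGD for heterogeneous distributed learning,'' in \emph{NeurIPS}, 2020.
\bibitem{BT} C.~Bayer and J.~Teichmann, ``The proof of Tchakaloff's theorem,'' \emph{Proc. Amer. Math. Soc.}, vol.~134, 2006.
\bibitem{BF} J.~Beck and T.~Fiala, ``\,`Integer-making' theorems,'' \emph{Discrete Appl. Math.}, vol.~3, 1981.
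\bibitem{COA} F.~Cosentino, H.~Oberhauser, and A.~Abate, ``Carath\'eodory sampling for stochastic gradient descent,'' arXiv preprint, 2020.
\bibitem{GraB} Y.~Lu, W.~Guo, and C.~De~Sa, ``GraB: Finding provably better data permutations than random reshuffling,'' in \emph{NeurIPS}, 2022.
\bibitem{WS} B.~Woodworth and N.~Srebro, ``Tight complexity bounds for optimizing composite objectives,'' in \emph{NeurIPS}, 2016.
\bibitem{Nes} Y.~Nesterov, \emph{Lectures on Convex Optimization}, 2nd~ed. Springer, 2018.
\bibitem{OCLP} Y.~Ouyang, Y.~Chen, G.~Lan, and E.~Pasiliao, ``An accelerated linearized alternating direction method of multipliers,'' \emph{SIAM J. Imaging Sci.}, vol.~8, 2015.
\bibitem{Lan} G.~Lan, ``Gradient sliding for composite optimization,'' \emph{Math. Program.}, vol.~159, 2016.
\bibitem{Bak} N.~S. Bakhvalov, ``On the approximate calculation of multiple integrals,'' \emph{J. Complexity}, vol.~31, 2015 (Russian original, 1959).
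\bibitem{NY} A.~S. Nemirovski and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{GN} C.~Guzm\'an and A.~Nemirovski, ``On lower complexity bounds for large-scale smooth convex optimization,'' \emph{J. Complexity}, vol.~31, 2015.
\end{thebibliography}

\end{document}
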